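\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pp}{\mathcal{P}_p(\mathbb{R}^d)}
\newcommand{\MSW}{\mathrm{MSW}}
\newcommand{\rMSW}{\mathrm{rMSW}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\MaxSW}{\textup{Max-SW}}

\title{Metricity of Markovian Sliced Wasserstein Distances:\\ Beyond Input-Independent Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markovian sliced Wasserstein (MSW) distance of Nguyen, Ren and Ho averages one-dimensional transport costs along a Markov chain of directions. Their metricity theorem gives a sufficient condition, and its proof applies only when the chain does not depend on the measures being compared. We give a necessary and sufficient condition. It holds for every order $p\ge1$, every dimension $d\ge2$, and every rule that selects directions from the projected Wasserstein distances, with no regularity assumed. The key step is to show that any smooth even family of nondegenerate triangles, indexed by directions, is realized exactly by the projections of three probability measures. We deduce that a chain driven by derivatives satisfies the triangle inequality only if its distance equals an input-independent one. In particular, neither input-aware variant of Nguyen, Ren and Ho is a metric. We find the exact constant in the relaxed triangle inequality for one of them, and show that no constant works for the other. Finally, we give an input-aware Markov transition that does define a metric. On every pair of inputs, it is optimal among rotation-invariant metrics that inspect equally many directions, up to the sharp factor $e/(e-1)$ for $p=1$ and a logarithmic factor for $p>1$.
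\end{abstract}

\section{Introduction}

The sliced Wasserstein (SW) distance~\cite{bonneel} compares two probability measures through their one-dimensional projections, where optimal transport reduces to sorting. It is a metric~\cite{bonnotte,nadjahi} and has the same topology as the Wasserstein distance~\cite{bayraktar,kitagawa}. On a ball, the sharp exponents comparing the Wasserstein distance with its sliced and max-sliced versions are now known~\cite{carlier,nilesweed,zighem}. In high dimension, however, a uniform direction may reveal little of the difference between the measures. Many variants therefore let the measures influence the choice of directions.

Metricity of such variants is understood in two situations. If the law of the direction is fixed, Minkowski's inequality gives a pseudometric~\cite{ohana}. If the law is an \emph{exact} maximizer over a fixed family, the result is a supremum of pseudometrics. This covers the max-sliced~\cite{deshpande}, distributional~\cite{dsw} and optimal~\cite{osw} sliced Wasserstein distances. Less is known about rules that adapt without optimizing exactly. The energy-based~\cite{ebsw} and random-path~\cite{rpsw} variants are shown to be semi-metrics, and~\cite{rpsw} points to the dependence of the slicing law on the inputs as the obstacle to the triangle inequality.

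Nguyen, Ren and Ho~\cite{msw} introduced the Markovian sliced Wasserstein (MSW) distance to obtain informative directions and metricity at once. Their Theorem~1 states that MSW is a metric if the prior or one transition has full support, and they apply it to chains that follow the gradient of the projected distance. The proof of the triangle inequality uses one law of directions for all three sides of the triangle. It is valid for input-independent chains. For gradient chains the conclusion already fails on three Dirac masses (Section~\ref{sec:background}). This leaves two questions: which input-aware rules give metrics, and how much can such a rule gain by adapting?

The difficulty is that projections in different directions are constrained by the range conditions of the Radon transform. An adaptive rule might satisfy the triangle inequality because of these constraints alone. We prove that this never happens. Metricity then becomes a property of a functional on continuous functions on the sphere, and both questions can be studied there.

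\textbf{Contribution.} We prove the following for all $p\ge1$ and $d\ge2$.
\begin{enumerate}
\item We replace the sufficient condition of~\cite[Theorem~1]{msw} by a necessary and sufficient one that covers input-aware rules (Theorem~\ref{thm:metric}). Every metric obtained in this way metrizes Wasserstein convergence (Theorem~\ref{thm:weak}).
\item We classify the metrics defined by derivative-driven chains (Theorem~\ref{thm:rigid}). For the two input-aware distances of~\cite{msw}, we determine the best constant in the triangle inequality (Theorem~\ref{thm:constant}).
\item We bound every metric that inspects $T$ directions adaptively in terms of the best of $T$ input-independent directions. As a result, a simple input-aware transition is nearly optimal, and any such metric needs $T$ exponential in $d$ to stay within a constant factor of the max-sliced distance (Theorem~\ref{thm:optimal}).
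\end{enumerate}

\textbf{Organization.} Section~\ref{sec:background} recalls the distances. Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} discusses their limits. The proofs are in Appendix~\ref{sec:proofs}.

\textbf{Notation.} Throughout, $1\le p<\infty$ and $d\ge2$. We write $\Sp$ for the unit sphere of $\R^d$, $\U$ for its uniform law, and $|\cdot|$ for the Euclidean norm. The set $\Pp$ consists of the probability measures with $M_p(\mu)=(\int|x|^pd\mu)^{1/p}<\infty$, and $\theta\sharp\mu$ is the image of $\mu$ under $x\mapsto\theta\cdot x$. Let $\C$ be the set of continuous even nonnegative functions on $\Sp$. Let $\D$ be the uniformly dense subset of $C^\infty$, strictly positive functions in $\C$.

\section{Background}
\label{sec:background}

\textbf{Wasserstein distance.} For $\mu,\nu\in\Pp$, the quantity $W_p^p(\mu,\nu)$ is the infimum of $\E|X-Y|^p$ over couplings of $\mu$ and $\nu$. On the line, $W_p$ is the $L^p(0,1)$ distance between quantile functions. Convergence in $W_p$ is equivalent to weak convergence together with convergence of $M_p$, and also to weak convergence together with uniform integrability of $|x|^p$~\cite[Definition~6.8 and Theorem~6.9]{villani}.

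\textbf{Sliced Wasserstein distances.} We call
\[
w_{\mu\nu}(\theta)=W_p(\theta\sharp\mu,\theta\sharp\nu)
\]
the \emph{profile} of the pair $(\mu,\nu)$. It belongs to $\C$ and is Lipschitz with constant $M_p(\mu)+M_p(\nu)$. By the Cram\'er--Wold theorem, it vanishes identically only if $\mu=\nu$. Dilating both measures by $\lambda>0$ multiplies it by $\lambda$. For a fixed law $\sigma$ on $\Sp$, put
\[
\SW_\sigma(\mu,\nu)=\|w_{\mu\nu}\|_{L^p(\sigma)},\qquad \SW=\SW_\U,\qquad \MaxSW(\mu,\nu)=\|w_{\mu\nu}\|_\infty\le W_p(\mu,\nu).
\]

\textbf{Markovian sliced Wasserstein distance.} For a Markov chain $\theta_1,\dots,\theta_T$ on $\Sp$, the definition in~\cite{msw} is
\[
\MSW^p(\mu,\nu)=\E\Big[\frac1T\sum_{t=1}^Tw_{\mu\nu}^p(\theta_t)\Big].
\]
With burning and thinning, the average runs over a fixed nonempty set of retained times. The input-aware transitions use the gradient step
\[
\Psi_f(\theta)=\frac{\theta+\eta\nabla f(\theta)}{|\theta+\eta\nabla f(\theta)|},\qquad f=w_{\mu\nu},\quad \eta>0,
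\]
where $f$ is extended $1$-homogeneously to $\R^d$. A subgradient is used where $f$ is not differentiable. Both variants start from $\theta_1\sim\U$. In iMSW, $\theta_t=\Psi_f(\theta_{t-1})$. In viMSW, $\theta_t$ is drawn from the von Mises--Fisher law $\mathrm{vMF}(y,\kappa)$ with $y=\Psi_f(\theta_{t-1})$. This law has density $e^{\kappa y\cdot\theta}/Z_\kappa$ with respect to $\U$, where $Z_\kappa=\int e^{\kappa y\cdot\theta}d\U(\theta)$.

\textbf{A counterexample with Dirac masses.} The profile of $(\delta_0,\delta_x)$ is $|\theta\cdot x|$. If $\theta$ makes an angle $\phi\in(0,\pi/2)$ with the line $\R x$, the angle $\phi'$ after a gradient step satisfies
\[
\cot\phi'=\cot\phi+\eta|x|/\sin\phi .
\]
The right side decreases in $\phi$ and increases in $|x|$. By induction, doubling $x$ strictly decreases the angle at every time $t\ge2$. Hence, for $T\ge2$ and $x\ne0$,
\[
\mathrm{iMSW}(\delta_0,\delta_{2x})>2\,\mathrm{iMSW}(\delta_0,\delta_x)=\mathrm{iMSW}(\delta_0,\delta_x)+\mathrm{iMSW}(\delta_x,\delta_{2x}),
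\]
although the prior has full support.

\section{Metricity of Input-Aware Sliced Wasserstein Distances}
\label{sec:main}

Section~\ref{sub:top} gives the general criterion. Section~\ref{sub:grad} treats gradient transitions, and Section~\ref{sub:record} studies how large a metric with $T$ steps can be.

\subsection{Definitions and Topological Properties}
\label{sub:top}

\begin{definition}
A \emph{slicing rule} assigns to each profile $f$ a probability measure $\sigma_f$ on $\Sp$. We set
\[
F(f)=\|f\|_{L^p(\sigma_f)},\qquad \MSW(\mu,\nu)=F(w_{\mu\nu}).
\]
The rule is \emph{homogeneous} if $F(\lambda f)=\lambda F(f)$ for all profiles $f$ and all $\lambda>0$.
\end{definition}

The map $f\mapsto\sigma_f$ is arbitrary. This generality matters, since gradient steps are not continuous in the uniform norm of $f$. Every chain constructed in~\cite{msw} gives a slicing rule, once subgradients are chosen as a function of the profile: take for $\sigma_f$ the average of the laws of the retained directions. Max-SW and the energy-based distance are also of this form.

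\textbf{Realization of profiles.} A triple $(f,g,h)$ in $\C$ is \emph{triangular} if, at every point, each function is at most the sum of the other two. It is \emph{strict} if all these inequalities are strict. It is \emph{realizable} if its members are the three pairwise profiles of three measures in $\Pp$. Realizable triples are triangular. The following partial converse is the basis of the paper.

\begin{proposition}[Realization]
\label{prop:real}
(i) Every strict triple in $\D$ is realizable. In particular, every $f\in\D$ is a profile.

(ii) For every profile $f_0$ and every $\delta>0$, there are realizable triples $(f_{k-1},f_k,h_k)$, $k=1,2,3$, with $\|h_k\|_\infty\le\delta$ and $f_3\in\D$.
\end{proposition}

We prove this in Appendix~\ref{pf:real}. The realization is exact, which is why no continuity of the rule is needed below.

\begin{theorem}[Metricity]
\label{thm:metric}
Consider any slicing rule.

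(i) $\MSW$ satisfies the triangle inequality on $\Pp$ if and only if $F$ extends to a functional $\bar F$ on $\C$ such that $0\le\bar F(f)\le\|f\|_\infty$ and
\begin{equation}
\label{eq:criterion}
\bar F(h)\le\bar F(f)+\bar F(g)\qquad\text{for every triangular triple }(f,g,h)\text{ in }\C .
\end{equation}
The extension is unique, subadditive, and $1$-Lipschitz in the uniform norm.

(ii) $\MSW$ is a metric if and only if this extension exists and $\bar F(f)>0$ for all nonzero $f\in\C$.

(iii) For a homogeneous rule, $\MSW$ is a metric if and only if
\[
\MSW(\mu,\nu)=\sup_{q\in\mathcal Q}\int_\Sp W_p(\theta\sharp\mu,\theta\sharp\nu)\,dq(\theta)\qquad\text{for all }\mu,\nu\in\Pp,
\]
where $\mathcal Q$ is a fixed family of nonnegative measures of mass at most one, and every nonempty open set $O=-O$ has positive measure under some $q\in\mathcal Q$.
\end{theorem}

The proof is in Appendix~\ref{pf:metric}. Condition~\eqref{eq:criterion} is the one that Bors\'ik and Dobo\v s~\cite{borsik} found for combining metrics on a product of arbitrary metric spaces. There the coordinates can be chosen freely, and here Proposition~\ref{prop:real} takes the place of that freedom. Part~(iii) shows that taking a supremum over a fixed family, the device of~\cite{deshpande,dsw}, accounts for every homogeneous metric in our class.

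The criterion also decides the triangle inequality for the energy-based distance of~\cite{ebsw}, for which $d\sigma_f\propto\mathcal E(f^p)\,d\U$ with an energy $\mathcal E:[0,\infty)\to(0,\infty)$.

\begin{corollary}
\label{cor:ebsw}
For a nondecreasing energy, the energy-based distance is a metric only if it equals $\SW$. For a strictly increasing energy, it is never a metric.
\end{corollary}

Metricity alone also determines the topology.

\begin{theorem}[Weak Convergence]
\label{thm:weak}
If $\MSW$ is a metric, then $\MSW(\mu_k,\mu)\to0$ if and only if $\mu_k\to\mu$ weakly and $M_p(\mu_k)\to M_p(\mu)$.
\end{theorem}

See Appendix~\ref{pf:weak} for the proof. The moment condition, which is absent from~\cite[Theorem~2]{msw}, is needed. The measures $(1-\frac1k)\delta_0+\frac1k\delta_{k^{1/p}x}$ converge weakly to $\delta_0$, but their profile against $\delta_0$ is always $|\theta\cdot x|$.

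\subsection{Specific Choices of Transitions: Gradient Steps}
\label{sub:grad}

We now consider rules that examine the profile near finitely many directions. They may use derivatives of any order and may remember the whole past.

\begin{definition}
\label{def:local}
A slicing rule is \emph{$T$-step local} if, on one probability space, there are random directions $\theta_1^f,\dots,\theta_T^f$ and a random index $\tau^f\in\{1,\dots,T\}$ for each $f\in\D$, such that:
\begin{enumerate}
\item[(a)] the selected direction $\theta^f_{\tau^f}$ has law $\sigma_f$;
\item[(b)] for every outcome, if $g\in\D$ agrees with $f$ near each of $\theta_1^f,\dots,\theta_T^f$, then $\theta_t^g=\theta_t^f$ for all $t$.
\end{enumerate}
Such a rule is \emph{derivative-driven} if there is a \emph{blind run} $(\theta_1^0,\dots,\theta_T^0,\tau^0)$, not depending on $f$, such that $\theta^f_{\tau^f}=\theta^0_{\tau^0}$ for every outcome in which $f$ is locally constant at each $\theta_t^0$. We write $\sigma^0$ for the law of $\theta^0_{\tau^0}$.
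\end{definition}

If $f$ is constant near $\theta$, its gradient there is radial and $\Psi_f(\theta)=\theta$. Thus iMSW and viMSW are derivative-driven, with $\sigma^0=\U$. So is every input-independent chain. So is every chain with a fixed prior whose updates use the profile only through tangential derivatives at the visited directions, such as a Riemannian momentum or unadjusted Langevin scheme.

The \emph{triangle constant} $K$ of a rule is the least number $K\ge1$ such that
\[
\MSW(\mu_1,\mu_3)\le K\big(\MSW(\mu_1,\mu_2)+\MSW(\mu_2,\mu_3)\big)\qquad\text{for all }\mu_1,\mu_2,\mu_3\in\Pp .
\]
We set $K=\infty$ if there is no such number.

\begin{theorem}[Rigidity]
\label{thm:rigid}
If a derivative-driven rule has triangle constant $K<\infty$, then
\[
K^{-4}\,\SW_{\sigma^0}\le\MSW\le K^4\,\SW_{\sigma^0}.
\]
A derivative-driven rule gives a metric if and only if $\MSW=\SW_{\sigma^0}$ identically and $\operatorname{supp}\sigma^0\cup(-\operatorname{supp}\sigma^0)=\Sp$.
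\end{theorem}

Appendix~\ref{pf:rigid} contains the proof. For input-independent chains the first condition is automatic. We then recover~\cite[Theorem~1]{msw} under a weaker support condition, whose necessity is classical in the Cram\'er--Wold literature (see~\cite{belisle}). For the two input-aware chains, the next theorem is the sharp replacement for the triangle inequality.

\begin{theorem}[Exact Triangle Constants]
\label{thm:constant}
Let $T\ge2$, $\eta>0$ and $\kappa>0$. For any choice of subgradients, the triangle constant of $\mathrm{iMSW}$ is infinite, and that of $\mathrm{viMSW}$ is
\[
K=\left(\frac{Z_\kappa+(T-1)\cosh\kappa}{Z_\kappa+T-1}\right)^{1/p}>1 .
\]
If burning or thinning discards the first direction, the constants are $\infty$ and $(\cosh\kappa)^{1/p}$ respectively.
\end{theorem}

This is proved in Appendix~\ref{pf:constant}. The constants do not depend on $\eta$, so a small step size does not bring either distance closer to being a metric on $\Pp$.

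\subsection{The Record Transition and Its Optimality}
\label{sub:record}

Comparing values of the profile, in place of differentiating it, is compatible with metricity.

\begin{definition}
Let $\xi_1,\dots,\xi_T$ be independent with law $\U$. The \emph{record chain} starts at $\theta_1=\xi_1$. At time $t\ge2$ it moves to $\theta_t=\xi_t$ if $w_{\mu\nu}(\xi_t)>w_{\mu\nu}(\theta_{t-1})$, and otherwise stays at $\theta_{t-1}$. Burning the first $T-1$ steps gives
\[
\rMSW_T(\mu,\nu)=\Big(\E\max_{t\le T}w^p_{\mu\nu}(\xi_t)\Big)^{1/p}.
\]
\end{definition}

This is the familiar pure random search, viewed as an input-aware first-order Markov chain. It is $T$-step local, and one run costs $T$ one-dimensional transport problems.

\begin{proposition}
\label{prop:record}
The record chain gives a metric for every choice of retained times. Its Monte Carlo estimator satisfies the triangle inequality exactly when all pairs use the same proposals. Moreover, $\rMSW_T$ increases from $\SW$ to $\MaxSW$ as $T$ goes from $1$ to $\infty$.
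\end{proposition}

The proof, in Appendix~\ref{pf:record}, is elementary. The substance of this section is that more elaborate local searches cannot do much better while remaining metrics.

\begin{theorem}[Optimality]
\label{thm:optimal}
Suppose that a $T$-step local rule satisfies the triangle inequality.

(i) There are random directions $\zeta_1,\dots,\zeta_T$, with a joint law not depending on the inputs, such that for all $\mu,\nu\in\Pp$,
\[
\MSW(\mu,\nu)\le\int_0^\infty\Pb\Big(\max_{t\le T}w_{\mu\nu}(\zeta_t)>s\Big)^{1/p}ds .
\]
For $p=1$ the right side is $\E\max_tw_{\mu\nu}(\zeta_t)$.

(ii) If $\MSW$ is invariant under rotating both inputs, then for every pair $\mu\ne\nu$,
\[
\MSW(\mu,\nu)\le\Big(\frac e{e-1}\Big)^{1/p}\Big(1+\log\frac{\MaxSW(\mu,\nu)}{\rMSW_T(\mu,\nu)}\Big)^{1-1/p}\rMSW_T(\mu,\nu).
\]
For $p=1$, no smaller constant works for all $d$ and $T$.

(iii) There is a unit vector $x$ with
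\[
\MSW(\delta_0,\delta_x)\le\frac{\sqrt{2\log(2T)}+\sqrt{\pi p/2}}{\sqrt d}.
\]
The leading term is optimal: $\rMSW_T(\delta_0,\delta_x)\sqrt{d/(2\log T)}\to1$ as $d\to\infty$ and then $T\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{pf:optimal}.

\textbf{The cost of metricity.} By (iii), a local metric with $\MSW\ge\alpha\,\MaxSW$ needs
\[
T\ge\tfrac12\exp\Big(\tfrac12\big(\alpha\sqrt d-\sqrt{\pi p/2}\big)_+^2\Big).
\]
This holds even if the comparison is required only on pairs of Dirac masses. On those pairs, a single long gradient step nearly finds the best direction. The exponential cost is therefore caused by the triangle inequality.

\section{Conclusion}
\label{sec:conclusion}

We have characterized the slicing rules that give metrics, computed the triangle constants of iMSW and viMSW, and shown that the record transition is nearly optimal among local metrics. The results have three limits. They concern rules that see the inputs through the profile, so they do not cover random-path directions~\cite{rpsw}. The necessity statements concern metricity on all of $\Pp$, as in~\cite{msw}, and our constructions have unbounded support. Finally, we do not know whether the logarithm in Theorem~\ref{thm:optimal}(ii) is needed when $p>1$.

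\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:real}}
\label{pf:real}

Fix an integer $m>d+p$, and let $\rho(x)$ be the probability density on $\R^d$ proportional to $(1+|x|^2)^{-m/2}$. It has a finite $p$-th moment. All its projections have the same smooth, even, positive density $a(s)\propto(1+s^2)^{-(m-d+1)/2}$. The first lemma is a finite-order form of the classical range theorem for the Radon transform~\cite{helgason}.

\begin{lemma}
\label{lem:radon}
Let $u\in C^\infty(\Sp\times\R)$ be supported in $\Sp\times[-L,L]$. Suppose that $u(-\theta,-s)=u(\theta,s)$ and $\int s^ju(\theta,s)\,ds=0$ for all $\theta$ and $0\le j\le m$. If $\|u\|:=\|u\|_{C^{m+d+1}}$ is small enough in terms of $d,m,L$, there is $\mu\in\Pp$ such that $\theta\sharp\mu$ has density $a+u(\theta,\cdot)$ for every $\theta$.
\end{lemma}

\begin{proof}
Put $\hat u(\theta,r)=\int e^{-irs}u(\theta,s)\,ds$, and define $V(r\theta)=\hat u(\theta,r)$ for $r\ge0$. Then $V(0)=0$ and $V(-\xi)=\overline{V(\xi)}$. The derivatives of $u$ in $\theta$, taken in a fixed finite atlas, also have vanishing moments up to order $m$. For $k+|\alpha|\le m$, Taylor's formula and $d+1$ integrations by parts give, respectively,
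\[
|\partial_r^k\partial_\theta^\alpha\hat u|\le C\|u\|\,r^{m+1-k}\quad(0\le r\le1),\qquad
|\partial_r^k\partial_\theta^\alpha\hat u|\le C\|u\|\,r^{-d-1}\quad(r\ge1).
\]
A Cartesian derivative of order $n$ is a combination, with bounded coefficients, of the operators $r^{k-n}\partial_r^k\partial_\theta^\alpha$ with $k+|\alpha|\le n$. Therefore
\[
|\partial^\gamma V(\xi)|\le C\|u\|\min\{|\xi|^{m+1-|\gamma|},|\xi|^{-d-1}\}\qquad(\xi\ne0,\ |\gamma|\le m).
\]
So $V\in C^m(\R^d)$, and these derivatives have $L^1$ norms at most $C\|u\|$. The inverse Fourier transform $v$ of $V$ is thus real and satisfies $|v|\le C\|u\|\rho$. In particular, $v$ is integrable, $\hat v=V$ and $\int v=0$. For small $\|u\|$ we have $0\le\rho+v\le2\rho$, so $\rho+v$ is the density of some $\mu\in\Pp$. The Fourier transform of $\theta\sharp\mu$ at $r\ge0$ is $\hat a(r)+\hat u(\theta,r)$, which identifies this projection.
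\end{proof}

The next lemma prescribes the distances exactly while keeping the moments fixed. In this subsection, $\|\cdot\|_p$ is the norm of $L^p(0,1)$.

\begin{lemma}
\label{lem:exact}
Let $r_1,r_2,r_3\in\D$ and $\Delta_1,\Delta_2,\Delta_3\in C_c^\infty(\Sp\times(0,1))$. Suppose that each $\|\Delta_i(\theta,\cdot)-\Delta_j(\theta,\cdot)\|_p$ is even in $\theta$. Then there are $\mu_1,\mu_2,\mu_3\in\Pp$ with
\[
w^p_{\mu_i\mu_j}(\theta)=\|\Delta_i(\theta,\cdot)-\Delta_j(\theta,\cdot)\|_p^p+r_i(\theta)+r_j(\theta)\qquad(i\ne j,\ \theta\in\Sp).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: isometries with vanishing moments.} For $0\le b\le3$ and $0\le k\le m$, let $n_{bk}=1+b(m+1)+k$ and $I_{bk}=(n_{bk},n_{bk}+1)$. These are disjoint subintervals of $(1,L)$, where $L=4m+5$. For $\varphi\in C_c^\infty(0,1)$, let $J_b\varphi$ vanish outside $\bigcup_kI_{bk}$, and for $z\in(0,1)$ put
\[
J_b\varphi(n_{bk}+z)=\frac{(-1)^k\binom mkN_b(z)}{a(n_{bk}+z)}\,\varphi(z),\qquad
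N_b(z)=\Big(\sum_{k=0}^m\tbinom mk^pa(n_{bk}+z)^{1-p}\Big)^{-1/p}.
\]
Then $J_b$ is linear, $J_b\varphi$ is smooth, and
\begin{equation}
\label{eq:J}
\int|J_b\varphi|^pa\,ds=\|\varphi\|_p^p,\qquad\int P\,(J_b\varphi)\,a\,ds=0\quad\text{for polynomials $P$ of degree $<m$}.
\end{equation}
The second identity holds because the $m$-th finite difference of $P$ vanishes.

Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\|\chi\|_p=1$. For $i=1,2,3$, put $\psi_{ik}=\mathbf 1_{I_{ik}}J_i\chi$ and $\lambda_{ik}=\int|\psi_{ik}|^pa\,ds$. Each $\psi_{ik}$ is smooth, nonzero and of one sign, and $\sum_k\lambda_{ik}=1$.

\emph{Step 2: exact correction of the moments.} Fix $i$. For $c\in(0,\infty)^{m+1}$, let
\[
Y(\theta,c,s)=J_0[\Delta_i(\theta,\cdot)](s)+\sum_{k=0}^mc_k\psi_{ik}(s).
\]
Consider the following $m+1$ equations in $c$:
\begin{equation}
\label{eq:system}
\sum_{k=0}^m\lambda_{ik}c_k^p=r_i(\theta),\qquad
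\int\frac{(s+\varepsilon Y(\theta,c,s))^j-s^j}{\varepsilon}\,a(s)\,ds=0\quad(1\le j\le m).
\end{equation}
The integrals are polynomials in $\varepsilon$, so the system is smooth in $(\varepsilon,\theta,c)$, including at $\varepsilon=0$. By~\eqref{eq:J}, at $\varepsilon=0$ it has the solution $c=r_i(\theta)^{1/p}(1,\dots,1)$.

The Jacobian in $c$ is invertible at this solution. Indeed, its last $m$ rows form the matrix $(j\int s^{j-1}\psi_{ik}a\,ds)_{j,k}$. A polynomial of degree less than $m$ that is orthogonal to every $\psi_{ik}a$ has a zero in each $I_{ik}$, so it vanishes. Hence this matrix has rank $m$, and by~\eqref{eq:J} its kernel is spanned by $(1,\dots,1)$. The derivative of the first equation along that vector is $p\,r_i(\theta)^{1-1/p}>0$.

Apply the implicit function theorem at each $\theta$. By compactness of $\Sp$ and local uniqueness, the solutions join into a smooth positive solution $c(\varepsilon,\theta)$ on $[-\varepsilon_0,\varepsilon_0]\times\Sp$. Write $Y_i(\theta,s)=Y(\theta,c(\varepsilon,\theta),s)$. Each derivative of $Y_i$ is bounded uniformly in $\varepsilon$.

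\emph{Step 3: the measures.} For small $\varepsilon>0$, the map
\[
G_i(\theta,s)=s+\varepsilon Y_i(\theta,s)-\varepsilon Y_i(-\theta,-s)
\]
is an increasing diffeomorphism in $s$. It is the identity for $|s|\ge L$, and $G_i(-\theta,-s)=-G_i(\theta,s)$. Let $a+u_i(\theta,\cdot)$ be the density of the image of $a(s)\,ds$ under $G_i(\theta,\cdot)$. Then $u_i$ has the support and symmetry required in Lemma~\ref{lem:radon}, has integral zero in $s$, and satisfies $\|u_i\|=O(\varepsilon)$. Its moments of orders $1,\dots,m$ vanish by~\eqref{eq:system}, used at $\theta$ on $s>0$ and at $-\theta$ on $s<0$. Lemma~\ref{lem:radon} gives $\mu_i$ with these projections.

Since the maps are increasing, $w^p_{\mu_i\mu_j}(\theta)=\int|G_i(\theta,s)-G_j(\theta,s)|^pa(s)\,ds$. By disjointness of the intervals, \eqref{eq:J}, the first equation of~\eqref{eq:system}, and evenness, this equals
\[
2\varepsilon^p\big(\|\Delta_i(\theta,\cdot)-\Delta_j(\theta,\cdot)\|_p^p+r_i(\theta)+r_j(\theta)\big).
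\]
Dilating the three measures by $2^{-1/p}\varepsilon^{-1}$ proves the lemma.
\end{proof}

We now prove the proposition.

\textbf{(i)} Let $(f_{12},f_{23},f_{13})$ be a strict triple in $\D$. By compactness, there is $\delta>0$ such that the functions $g_{ij}=(f_{ij}^p-4\delta)^{1/p}$ are positive and triangular. Choose finitely many points $\theta_n$ and even functions $b_n\ge0$, with $b_n$ and $b_n^p$ smooth, such that
\[
\sum_nb_n^p=1,\qquad|g_{ij}^p(\theta)-g_{ij}^p(\theta_n)|\le\delta\quad\text{whenever }b_n(\theta)>0 .
\]
To obtain them, take $\gamma<1$ close to $1$ and cover $\Sp$ by sets $\{(\theta\cdot\theta_n)^2>\gamma\}$. On these sets take the bumps $\exp(-1/((\theta\cdot\theta_n)^2-\gamma))$, extended by zero, and divide them by their pointwise $\ell_p$ norm.

Every triangle embeds isometrically in the plane $\ell_p^2$. Indeed, put two vertices at $0$ and $(g_{12},0)$, and move the third along the sphere of radius $g_{13}$ about $0$. Its distance to the second vertex takes every value between $|g_{12}-g_{13}|$ and $g_{12}+g_{13}$. Two disjointly supported bumps span a copy of $\ell_p^2$ in $L^p(0,1)$. We can therefore choose $\varphi_{in}\in C_c^\infty(0,1)$ with $\|\varphi_{in}-\varphi_{jn}\|_p=g_{ij}(\theta_n)$, using disjoint intervals for different $n$.

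Put $\Delta_i(\theta,z)=\sum_nb_n(\theta)\varphi_{in}(z)$. The remainders
\[
R_{ij}=f_{ij}^p-\|\Delta_i-\Delta_j\|_p^p=f_{ij}^p-\sum_nb_n^p\,g_{ij}^p(\theta_n)
\]
are smooth and even, with values in $[3\delta,5\delta]$. Set $r_1=(R_{12}+R_{13}-R_{23})/2$, and define $r_2,r_3$ symmetrically. Then $r_i\ge\delta/2$ and $r_i+r_j=R_{ij}$, so Lemma~\ref{lem:exact} realizes the triple. For the last assertion, use the triple $(f,f,f)$.

\textbf{(ii)} Write $f_0=w_{\mu\nu}$. Choose measures $\mu_0,\nu_0$ with $C_c^\infty$ densities and $t\in(0,1)$ so that
\[
\mu'=(1-t)\mu_0+t\,\mathcal N(0,I),\qquad\nu'=(1-t)\nu_0+t\,\mathcal N(0,4I)
\]
are within $\delta$ of $\mu$ and $\nu$ in $W_p$. The first two triples are given by $f_1=w_{\mu'\nu}$, $h_1=w_{\mu\mu'}$, $f_2=w_{\mu'\nu'}$ and $h_2=w_{\nu\nu'}$. The profile $f_2$ may still be nonsmooth, because the projected quantile functions may cross.

Let $Q(\theta,z)$ be the quantile function of $\theta\sharp\nu'$ minus that of $\theta\sharp\mu'$. The projected distribution functions are jointly smooth with positive densities, so $Q$ is smooth on $\Sp\times(0,1)$. It satisfies $Q(-\theta,z)=-Q(\theta,1-z)$. For $z$ near $0$ it equals $\Phi^{-1}(z/t)$, where $\Phi$ is the standard normal distribution function. Thus $Q$ is nonzero and independent of $\theta$ near both endpoints.

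Choose a cutoff $\omega\in C_c^\infty(0,1)$, symmetric about $1/2$, with values in $[0,1]$. If $\omega=1$ outside small enough neighborhoods of the endpoints, then
\[
c=\int_0^1(1-\omega^p)|Q|^p\,dz
\]
is independent of $\theta$, and $0<c\le\delta^p/2$. Let $\gamma=\delta/2$ and $H(x)=xe^{-\gamma^2/x^2}$, with $H(0)=0$. Both $H$ and $|H|^p$ are smooth, $H$ is odd, and $|H(x)-x|\le\min\{|x|,\gamma^2/|x|\}\le\gamma$.

Apply Lemma~\ref{lem:exact} with $\Delta_1=0$, $\Delta_2=\omega Q$, $\Delta_3=H(\omega Q)$ and $r_i=c/2$. The symmetries of $Q$, $\omega$ and $H$ give the evenness hypothesis. We get
\[
w_{\mu_1\mu_2}=f_2,\qquad w_{\mu_1\mu_3}^p=c+\int_0^1|H(\omega Q)|^pdz,\qquad w^p_{\mu_2\mu_3}\le\gamma^p+c\le\delta^p .
\]
Take $f_3=w_{\mu_1\mu_3}\in\D$ and $h_3=w_{\mu_2\mu_3}$.\qed

\subsection{Proofs of Theorem~\ref{thm:metric} and Corollary~\ref{cor:ebsw}}
\label{pf:metric}

Every rule satisfies $F(h)\le\|h\|_\infty$. Hence, if its triangle constant $K$ is finite,
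\begin{equation}
\label{eq:basic}
F(f)\le K\big(F(g)+\|h\|_\infty\big)\qquad\text{for every realizable triple }(f,g,h).
\end{equation}

\textbf{(i)} Realizable triples are triangular, so the condition is sufficient. Conversely, assume $K=1$. Let $f,g\in\D$, and let $b>0$ be a lower bound for both. Put $g_k=f+\frac kn(g-f)$ with $n$ large. For every constant $c$ with $\|f-g\|_\infty/n<c<2b$, the triple $(g_{k-1},g_k,c)$ is strict. Proposition~\ref{prop:real}(i) and~\eqref{eq:basic} give $|F(g_k)-F(g_{k-1})|\le c$. Letting $c$ decrease and summing over $k$, we obtain $|F(f)-F(g)|\le\|f-g\|_\infty$. So $F|_\D$ has a $1$-Lipschitz extension $\bar F$ to $\C$, with $0\le\bar F\le\|\cdot\|_\infty$.

Let $f_0$ be any profile, and take $f_3\in\D$ from Proposition~\ref{prop:real}(ii). Then $\|f_0-f_3\|_\infty\le3\delta$, and $|F(f_0)-F(f_3)|\le3\delta$ by~\eqref{eq:basic}. Hence $|F(f_0)-\bar F(f_0)|\le6\delta$ for every $\delta$, and $\bar F$ agrees with $F$ on all profiles.

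Now let $(f,g,h)$ be triangular in $\C$. Add $\delta$ to each function, and approximate the results within $\delta/4$ by functions in $\D$. The new triple is strict, hence realizable, so it satisfies~\eqref{eq:criterion}. Letting $\delta\to0$ proves~\eqref{eq:criterion} for $(f,g,h)$.

Any extension as in the statement is subadditive and $1$-Lipschitz, by the triples $(f,g,f+g)$ and $(f,g,|f-g|)$. It is therefore determined by its values on $\D$.

\textbf{(ii)} Symmetry and $\MSW(\mu,\mu)=0$ hold for every rule. So sufficiency follows from (i) and the Cram\'er--Wold theorem. For necessity, note that the triple $(f,f,g)$ gives
\begin{equation}
\label{eq:mono}
\bar F(g)\le2\bar F(f)\qquad\text{whenever }f,g\in\C\text{ and }g\le f .
\end{equation}
Let $f\in\C$ be nonzero, and choose $c>0$ with $O=\{f>c\}$ nonempty. Take a nonzero real even $V\in C_c^\infty(\R^d)$ supported in the open cone $\{r\theta:r>0,\theta\in O\}$. Its inverse Fourier transform $v$ is a real Schwartz function of integral zero. For small $\varepsilon>0$, the densities $\rho$ and $\rho+\varepsilon v$ define distinct members of $\Pp$ whose projections agree outside $O$. After a dilation, their profile $g$ is at most $c$, so $g\le f$. If $\MSW$ is a metric, then $0<F(g)\le2\bar F(f)$.

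\textbf{(iii)} A functional $f\mapsto\sup_{q\in\mathcal Q}\int f\,dq$ satisfies the conditions of (i). It is positive on $\C\setminus\{0\}$ exactly when every nonempty open set $O=-O$ is charged by some $q$. By (ii), it remains to represent $\bar F$ in this form when the rule is homogeneous and gives a metric.

By continuity, $\bar F$ is homogeneous. It is monotone, since $(f/2,f/2,g)$ is triangular when $g\le f$. For $u\in C(\Sp)$, let $P(u)$ be the value of $\bar F$ at the positive part of $(u(\theta)+u(-\theta))/2$. Then $P$ is sublinear and agrees with $\bar F$ on $\C$. Given $f\in\C$, the Hahn--Banach theorem gives a linear functional $\ell\le P$ with $\ell(f)=\bar F(f)$. It satisfies $\ell(u)\le0$ for $u\le0$, and $\ell(1)\le1$. So it is integration against a nonnegative measure of mass at most one. Let $\mathcal Q$ consist of these measures.\qed

\medskip
\textbf{Proof of Corollary~\ref{cor:ebsw}.} Let $f\in\D$. Since $\mathcal E$ is nondecreasing, $f^p$ and $\mathcal E(f^p)$ have nonnegative covariance under $\U$. Thus $F(f)\ge\|f\|_{L^p(\U)}$, as observed in~\cite{ebsw}. The inequality is strict if $\mathcal E$ is strictly increasing and $f$ is not constant. If the distance is a metric, subadditivity gives $F(f)\le nF(f/n)$. The right side tends to $\|f\|_{L^p(\U)}$, because $\mathcal E(f^p/n^p)\to\mathcal E(0+)>0$ uniformly. Hence $\bar F=\|\cdot\|_{L^p(\U)}$ on $\D$, and on $\C$ by continuity. Both claims follow.\qed

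\subsection{Proof of Theorem~\ref{thm:weak}}
\label{pf:weak}

One direction follows from $\MSW\le W_p$. For the other, put $w_k=w_{\mu_k\mu}$ and suppose $F(w_k)\to0$. We claim that
\begin{equation}
\label{eq:inf}
\inf_Ow_k\to0\qquad\text{for every nonempty open }O\subset\Sp .
\end{equation}
Otherwise, since $w_k$ is even, some nonzero $g\in\C$ lies below infinitely many $w_k$. Then~\eqref{eq:mono} gives $\bar F(g)=0$, contradicting Theorem~\ref{thm:metric}(ii).

By~\eqref{eq:inf}, there are directions $\theta_{kj}$ within $1/(2\sqrt d)$ of the $j$-th coordinate vector with $w_k(\theta_{kj})\to0$. They satisfy $|x|\le2\sqrt d\max_j|\theta_{kj}\cdot x|$ for all $x$. Therefore
\[
M_p(\mu_k)\le2\sqrt d\sum_{j=1}^d\big(w_k(\theta_{kj})+M_p(\mu)\big)
\]
is bounded, and the $w_k$ have a common Lipschitz constant. Applying~\eqref{eq:inf} to finite covers by small caps shows that $w_k\to0$ uniformly. Every projection thus converges in $W_p$. The Cram\'er--Wold theorem gives $\mu_k\to\mu$ weakly. Convergence of the coordinate projections in $W_p$ makes each $|x_j|^p$, and hence $|x|^p$, uniformly integrable. So $M_p(\mu_k)\to M_p(\mu)$.\qed

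\subsection{Proof of Theorem~\ref{thm:rigid}}
\label{pf:rigid}

A uniformly small perturbation can prescribe a gradient on most of a domain. This is the phenomenon behind Alberti's theorem~\cite{alberti}. We need only an elementary case.

\begin{lemma}
\label{lem:stair}
Let $\lambda$ be a finite Borel measure on $\R$ and $\delta>0$. There are a smooth $\Gamma:\R\to\R$ and an open set $B$ such that $|\Gamma(x)-x|\le\delta$ everywhere, $\Gamma(x)=x$ for large $|x|$, $\Gamma$ is locally constant on $B$, and $\lambda(\R\setminus B)\le\delta$.
\end{lemma}

\begin{proof}
Choose points $x_0<\dots<x_n$ that are not atoms of $\lambda$, with gaps at most $\delta$ and $\lambda(\R\setminus[x_0,x_n])\le\delta/2$. For small $\gamma>0$, the set $B=\bigcup_k(x_{k-1}+\gamma,x_k-\gamma)$ satisfies the last requirement. Take $\chi_k\in C_c^\infty(x_{k-1},x_k)$ with values in $[0,1]$ and equal to $1$ on the $k$-th interval of $B$. Put $\Gamma(x)=x+\sum_k\chi_k(x)(x_k-x)$.
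\end{proof}

Let $f\in\D$ and $0<\delta<\frac12\min f$. Apply the lemma to the sum of the laws of $f(\theta_1^0),\dots,f(\theta_T^0)$, and put $g=\Gamma\circ f\in\D$. With probability at least $1-\delta$, the function $g$ is locally constant at every $\theta_t^0$. In that event the run on $g$ selects the same direction as the blind run. Hence
\[
\Big|F(g)^p-\int g^pd\sigma^0\Big|\le\delta\|g\|_\infty^p,
\]
and $F(g)\to\|f\|_{L^p(\sigma^0)}$ as $\delta\to0$. The triple $(f,g,2\delta)$ is strict. Using~\eqref{eq:basic} in both directions and letting $\delta\to0$ gives
\[
K^{-1}\|f\|_{L^p(\sigma^0)}\le F(f)\le K\|f\|_{L^p(\sigma^0)}\qquad(f\in\D).
\]
For a general profile $f_0$, take $f_3$ from Proposition~\ref{prop:real}(ii). Three uses of~\eqref{eq:basic} give $F(f_0)\le K^3(F(f_3)+3\delta)$, and likewise with $f_0$ and $f_3$ exchanged. Since $\|f_0-f_3\|_\infty\le3\delta$, letting $\delta\to0$ gives the bounds with $K^{\pm4}$.

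If $\MSW$ is a metric, then $K=1$ and $\MSW=\SW_{\sigma^0}$. The extension of $\SW_{\sigma^0}$ in Theorem~\ref{thm:metric} is $\|\cdot\|_{L^p(\sigma^0)}$. It is positive on $\C\setminus\{0\}$ exactly when $\operatorname{supp}\sigma^0\cup(-\operatorname{supp}\sigma^0)=\Sp$. Theorem~\ref{thm:metric}(ii) now gives the equivalence.\qed

\subsection{Proof of Theorem~\ref{thm:constant}}
\label{pf:constant}

Let $\beta$ be the weight of the first direction in the time average. Thus $\beta=1/T$ in the first statement and $\beta=0$ in the second. For viMSW, we must show that $K^p=A_+/A_-$, where
\[
A_+=\beta+(1-\beta)\frac{\cosh\kappa}{Z_\kappa},\qquad A_-=\beta+(1-\beta)\frac1{Z_\kappa}.
\]

\textbf{Upper bound.} For $f\in\C$ and $y\in\Sp$, evenness gives
\begin{equation}
\label{eq:vmf}
\int f^p\,d\,\mathrm{vMF}(y,\kappa)=\int f^p(\theta)\,\frac{\cosh(\kappa\,y\cdot\theta)}{Z_\kappa}\,d\U(\theta).
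\end{equation}
For each $t\ge2$, condition on the past and use $1\le\cosh(\kappa\,y\cdot\theta)\le\cosh\kappa$. Whatever the locations $y$ are, we get $A_-\SW^p\le\mathrm{viMSW}^p\le A_+\SW^p$. The triangle inequality for $\SW$ gives $K^p\le A_+/A_-$.

\textbf{Steering the chain.} Fix $f\in\D$, $y\in\Sp$ and a small $\delta>0$. Off the equator $\{\theta\cdot y=0\}$, put
\[
h(\theta)=\frac{1+\eta f(\theta)}{|\theta\cdot y|}.
\]
Apply Lemma~\ref{lem:stair}, with tolerance $\min\{\delta,\eta\delta\}<1$, to the law of $h$ under $\U$ plus a unit mass at $h(y)$. The open set $O=h^{-1}(B)$ contains $\pm y$, and $\U(O)\ge1-\delta$. Define
\[
g_y(\theta)=\frac{|\theta\cdot y|\,\Gamma(h(\theta))-1}{\eta}.
\]
Near the equator $h$ is large, so $g_y=f$ there and $g_y$ extends smoothly. Also $\|g_y-f\|_\infty\le\delta$, so $g_y\in\D$. Near a point $\theta\in O$, the homogeneous extension of $g_y$ is $x\mapsto(c|x\cdot y|-|x|)/\eta$ for a constant $c>0$. Consequently
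\[
\theta+\eta\nabla g_y(\theta)=c\,\operatorname{sign}(\theta\cdot y)\,y,\qquad\text{so}\qquad\Psi_{g_y}(\theta)=\pm y\quad\text{on }O .
\]

Run the chains on the profile $g_y$. For iMSW, with probability at least $1-\delta$ we have $\theta_t=\pm y$ for all $t\ge2$. For viMSW, each $\theta_{t-1}$ has density at most $e^\kappa/Z_\kappa$. So the location used to draw $\theta_t$ is $\pm y$, except with probability at most $\delta e^\kappa/Z_\kappa$. In both cases,
\[
F(g_y)^p\longrightarrow\beta\int f^pd\U+(1-\beta)\,m_y(f)\qquad(\delta\to0),
\]
where $m_y(f)=f(y)^p$ for iMSW, and $m_y(f)$ is the quantity~\eqref{eq:vmf} for viMSW.

\textbf{Lower bound.} Take orthogonal directions $y,y'$. For small $\delta$, the triple $(g_y,g_{y'},3\delta)$ is strict, hence realizable. Its members are smooth, so the choice of subgradients plays no role. If $K<\infty$, then~\eqref{eq:basic} gives, in the limit $\delta\to0$,
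\[
K^p\ge\frac{\beta\int f^pd\U+(1-\beta)m_y(f)}{\beta\int f^pd\U+(1-\beta)m_{y'}(f)}.
\]
Choose $f^p(\theta)=\cosh(\Lambda\,y\cdot\theta)/Z_\Lambda$ and let $\Lambda\to\infty$. The probability measures $f^p\,d\U$ converge weakly to $(\delta_y+\delta_{-y})/2$. For viMSW, \eqref{eq:vmf} gives $m_y(f)\to\cosh\kappa/Z_\kappa$ and $m_{y'}(f)\to1/Z_\kappa$. Thus $K^p\ge A_+/A_-$. For iMSW, $m_y(f)=\cosh\Lambda/Z_\Lambda\to\infty$ and $m_{y'}(f)=1/Z_\Lambda\to0$. Thus no finite $K$ is possible.\qed

\subsection{Proof of Proposition~\ref{prop:record}}
\label{pf:record}

For the set $I$ of retained times,
\[
F(f)=\Big(\frac1{|I|}\sum_{t\in I}\E\max_{s\le t}f(\xi_s)^p\Big)^{1/p}.
\]
This formula defines a monotone functional on $\C$, which is subadditive by Minkowski's inequality. It therefore satisfies~\eqref{eq:criterion}. The same argument applies when the expectation is replaced by an average over fixed proposals. Since $\|f\|_{L^p(\U)}\le F(f)\le\|f\|_\infty$, Theorem~\ref{thm:metric} gives metricity. Finally, $\max_{t\le T}f(\xi_t)$ increases almost surely to $\|f\|_\infty$, and monotone convergence gives the last claim.\qed

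\subsection{Proof of Theorem~\ref{thm:optimal}}
\label{pf:optimal}

We combine Theorem~\ref{thm:metric} with two classical devices. One is to test an algorithm on a bump hidden in a constant function, as in lower bounds for global optimization~\cite{novak}. The other is the decomposition into layers that defines the Lorentz norm $L^{p,1}$~\cite{bennett}.

\textbf{(i)} Let $\Pi_\varepsilon$ be the joint law of the $T$ directions when the profile is the constant $\varepsilon>0$. Since $\Sp^T$ is compact, $\Pi_{\varepsilon_n}$ converges weakly along some sequence $\varepsilon_n\to0$. Let $(\zeta_1,\dots,\zeta_T)$ have the limiting law.

Let $\varphi\in\C$ be smooth, with support $A$. If the run on the constant $\varepsilon$ avoids $A$, then by Definition~\ref{def:local}(b) the run on $\varepsilon+\varphi$ visits the same directions. It then selects a direction with value $\varepsilon$. Hence
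\[
F(\varepsilon+\varphi)^p\le\varepsilon^p+(\varepsilon+\|\varphi\|_\infty)^p\,\Pi_\varepsilon(\text{some direction lies in }A).
\]
The event on the right is closed. The portmanteau theorem and the continuity of $\bar F$ give $\bar F(\varphi)\le\|\varphi\|_\infty\Pb(\text{some }\zeta_t\in A)^{1/p}$. Every $\varphi\in\C$ is a uniform limit of smooth members of $\C$ supported in $\{\varphi>0\}$, obtained by mollifying $(\varphi-\gamma)_+$ for small $\gamma>0$. Therefore
\[
\bar F(\varphi)\le\|\varphi\|_\infty\,\Pb\big(\max_t\varphi(\zeta_t)>0\big)^{1/p}\qquad(\varphi\in\C).
\]
Write $f=w_{\mu\nu}$ as the finite sum of the layers $\min\{(f-k\delta)_+,\delta\}$, $k\ge0$. By subadditivity,
\[
F(f)\le\delta\sum_{k\ge0}\Pb\big(\max_tf(\zeta_t)>k\delta\big)^{1/p}\le\delta+\int_0^\infty\Pb\big(\max_tf(\zeta_t)>s\big)^{1/p}ds .
\]
Let $\delta\to0$.

\textbf{(ii)} Apply (i) to a uniformly rotated copy of $(\mu,\nu)$, and average over the rotation. Each rotated $\zeta_t$ is uniform. Jensen's inequality and a union bound give
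\begin{equation}
\label{eq:union}
\MSW(\mu,\nu)\le\int_0^\infty\min\{1,\,T\,\U(f>s)\}^{1/p}ds,\qquad f=w_{\mu\nu}.
\end{equation}
Let $X=\max_tf(\xi_t)$ with independent uniform $\xi_t$. Put $R=(\E X^p)^{1/p}=\rMSW_T(\mu,\nu)$ and $b=\|f\|_\infty$, so that $0<R\le b$. For $x\in[0,1]$,
\[
1-(1-x)^T\ge1-e^{-Tx}\ge(1-e^{-1})\min\{1,Tx\}.
\]
So the right side of~\eqref{eq:union} is at most $(e/(e-1))^{1/p}\int_0^b\Pb(X>s)^{1/p}ds$. By H\"older's inequality,
\[
\int_0^b\Pb(X>s)^{1/p}ds\le\Big(\E\int_0^X\max\{s,R\}^{p-1}ds\Big)^{1/p}\Big(\int_0^b\frac{ds}{\max\{s,R\}}\Big)^{1-1/p}.
\]
The last integral equals $1+\log(b/R)$. The inner integral in the first factor is at most $(1-\frac1p)R^p+\frac1pX^p$. This is Young's inequality when $X\le R$, and an equality when $X>R$. The first factor is thus at most $R$, which proves the bound.

For sharpness, take $p=1$ and $d=2$. Consider the rule that selects the best of $T$ equally spaced lines, rotated uniformly at random. It is $T$-step local and rotation-invariant, and it gives a metric by the argument of Appendix~\ref{pf:record}. Let $A$ be the union of two opposite arcs, each of length $\pi/T$. Almost surely one of the lines meets $A$. Take uniformly bounded functions in $\D$ converging almost everywhere to $\mathbf 1_A$; they are profiles by Proposition~\ref{prop:real}(i). Along them, the value of this rule tends to $1$, while $\rMSW_T$ tends to $1-(1-1/T)^T$. The ratio of these limits tends to $e/(e-1)$ as $T\to\infty$.

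\textbf{(iii)} We use the cap bound $\U(\theta\cdot y>s)\le e^{-ds^2/2}$, valid for $y\in\Sp$ and $s\ge0$~\cite{tkocz}. Apply (i) to $(\delta_0,\delta_x)$ and average over $x\sim\U$. As in~\eqref{eq:union},
\[
\int\MSW(\delta_0,\delta_x)\,d\U(x)\le\int_0^\infty\min\{1,2Te^{-ds^2/2}\}^{1/p}ds\le s_0+\int_0^\infty e^{-du^2/(2p)}du,
\]
where $s_0=\sqrt{2\log(2T)/d}$. The last integral is $\sqrt{\pi p/(2d)}$, so some $x$ satisfies the stated bound.

For the record chain and a unit vector $x$, the variables $\sqrt d\,\xi_t\cdot x$ converge in law to independent standard normal variables $N_t$ as $d\to\infty$. The cap bound gives uniform integrability of all their powers. Hence $\sqrt d\,\rMSW_T(\delta_0,\delta_x)\to(\E\max_{t\le T}|N_t|^p)^{1/p}$. By the classical asymptotics of Gaussian maxima, this limit is $(1+o(1))\sqrt{2\log T}$ as $T\to\infty$.\qed

\end{document}
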